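\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\NCut}{\operatorname{NCut}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Stab}{\operatorname{Stab}}

\title{An Optimal Quadratic Approximation for\\ Inhomogeneous Hypergraph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inhomogeneous hypergraph clustering, the cost of cutting a hyperedge depends on how it is cut. For symmetric submodular costs, Li and Milenkovic gave an algorithm that finds a normalized cut of value $O(r^{3/2}\sqrt{\alpha})$, where $\alpha$ is the optimum and $r$ is the largest hyperedge size. Later guarantees of this form also lose a power of $r$. We give an algorithm, polynomial in the size of the cost tables, that achieves $O((\log r)^{1/4}\sqrt{\alpha})$. We prove that this bound is optimal up to a constant factor under the Small-Set Expansion Hypothesis. When the costs are available only through value oracles, a polynomial-time variant achieves $O(r^{1/4}\sqrt{\alpha})$, and the exponent $1/4$ is unconditionally optimal.
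\end{abstract}

\section{Introduction}

Hypergraph clustering seeks a balanced partition that breaks few of the multiway relations in a data set. The members of a relation often have different roles, as prey and predators do in a food web motif, so some ways of breaking it matter more than others. Li and Milenkovic~\cite{LM17} modelled this by giving each hyperedge a cost for each of its bipartitions, and they posed the problem of minimizing the resulting normalized cut.

Their algorithm replaces each hyperedge by a graph that preserves its costs within a factor $\beta$, and then applies spectral clustering. Their main theorem~\cite[Theorem~3.1]{LM17} bounds the normalized cut of the output by $\sqrt{8\beta^3\alpha_\cH}$, where $\alpha_\cH$ is the optimum. For submodular costs on at most $r$ vertices one can take $\beta=r-1$~\cite{DDSSS}, and linear growth of $\beta$ is unavoidable. The semidefinite program of~\cite{LM18} avoids this replacement, but its guarantee still loses a factor of at least $\sqrt r$.

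The main result of this paper is that the correct loss is $(\log r)^{1/4}$. We achieve it for all symmetric submodular costs, with the objective and the input format of~\cite{LM17}, and we prove matching hardness under the Small-Set Expansion Hypothesis (SSEH). We also determine the optimal power of $r$ when hyperedges are too large for their costs to be listed. Table~\ref{tab} collects the bounds. The algorithm still represents hyperedges by graphs, but it lets each graph depend on the embedding of the vertices that is being computed. All proofs are in the appendices.

\begin{table}[h]
\centering
\caption{The factor $C$ in guarantees of the form $\NCut\le C\sqrt{\alpha_\cH}$. The parameter $\tau\ge1$ is defined in Section~\ref{sec:related}.}
\label{tab}
\vspace{0.2cm}
\begin{tabular}{l|c|c}
 & Costs given by tables & Costs given by oracles\\ \hline
Fixed projections \cite{LM17,DDSSS} & $O(r^{3/2})$ & $O(r^{3/2})$\\
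Semidefinite program \cite{LM18} & $O(\sqrt{\tau r})$ & --\\
This paper & $O((\log r)^{1/4})$ & $O(r^{1/4})$\\ \hline
Lower bound & $\Omega((\log r)^{1/4})$ & $\Omega((r/\log r)^{1/4})$\\
 & (this paper, under SSEH) & (follows from \cite{SF})
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}

Let $\cH=(V,E,\mathbf w)$ have $n$ vertices and hyperedge sizes $\delta(e)=|e|\ge2$. Its \emph{rank} is $r=\max_e\delta(e)$. Each hyperedge has a cost function $w_e:2^e\to\R_{\ge0}$ with $w_e(\emptyset)=0$. Throughout, $w_e$ is symmetric and submodular:
\[
w_e(S)=w_e(e\setminus S),\qquad w_e(S)+w_e(S')\ge w_e(S\cap S')+w_e(S\cup S').
\]
The degree of $v$ is $d_v=\sum_{e\ni v}w_e(\{v\})$, and we assume that it is positive. Given vertex weights $\mu_v>0$, put $\vol(S)=\sum_{v\in S}\mu_v$ and $\vol(\partial S)=\sum_e w_e(S\cap e)$. The problem is to minimize
\begin{equation}\label{ncut}
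\NCut_\cH(S)=\vol(\partial S)\left(\frac1{\vol(S)}+\frac1{\vol(\bar S)}\right)
=\frac{\vol(\partial S)}{\vol(V)\,\nu(S)\,\nu(\bar S)}
\end{equation}
over $\emptyset\ne S\subsetneq V$, where $\nu_v=\mu_v/\vol(V)$. The minimum is denoted by $\alpha_\cH$. \emph{Unless stated otherwise, $\mu_v=d_v$, as in}~\cite{LM17}.

We say that the costs are given by \emph{tables} if the input lists all $2^{\delta(e)}$ values of each $w_e$. Both the linear program and the closed-form submodular projection of~\cite{LM17} read these tables. A \emph{value oracle} instead returns $w_e(S)$ on request.

The Lov\'asz extension of $w_e$ is
\[
\hat w_e(y)=\int_{\R}w_e(\{v\in e:y_v>t\})\,dt,
\]
and we write $\hat w=\sum_e\hat w_e$. The function $\hat w_e$ is convex~\cite{Lov}, positively homogeneous and even, so it is a seminorm. It is unchanged by adding a constant to $y$, and $\hat w_e(1_S)=w_e(S\cap e)$. In particular $\hat w_e(y)\le\sum_{v\in e}|y_v|\,w_e(\{v\})$, which gives $\alpha_\cH\le2$ when $\mu=d$.

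Finally, let $\vartheta_e=\max_Sw_e(S)$, and let $W_e=\E\,\hat w_e(Z)$ for a standard Gaussian vector $Z\in\R^e$. The inequality just stated and the bound $\hat w_e(Z)\le\vartheta_e(\max_vZ_v-\min_vZ_v)$ give
\begin{equation}\label{width}
W_e\le\sum_{v\in e}w_e(\{v\}),\qquad W_e\le\vartheta_e\sqrt{8\ln\delta(e)}.
\end{equation}

\section{Clustering Algorithms Based on Adaptive Projections}\label{sec:alg}

The algorithm has three steps: 1) assigning to each hyperedge the set of all graphs that underestimate its costs; 2) finding an embedding of the vertices that has small energy for all of these graphs; 3) rounding the embedding.

For weights $c=(c_{uv})\ge0$ on the pairs of vertices of $e$, let $c(\partial S)=\sum_{u\in S,\,v\in e\setminus S}c_{uv}$. The first step forms the polytope of projections
\[
\cP_e=\{c\ge0:\ c(\partial S)\le w_e(S)\text{ for all }S\subseteq e\}.
\]
No member of $\cP_e$ is required to approximate $w_e$. If $X$ is the Gram matrix of vectors $(x_v)_{v\in V}$, the energy of $e$ is
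\[
Q_e(X)=\max_{c\in\cP_e}\ \sum_{\{u,v\}\subseteq e}c_{uv}\|x_u-x_v\|^2.
\]
With $p_v=\|x_v\|^2$, the second step solves the convex program
\begin{equation}\label{sdp}
\min_{X\succeq0}\ \frac{\max\{\sum_eQ_e(X),\ \hat w(p)\}}{\vol(V)}
\quad\text{s.t.}\quad
\sum_{\{u,v\}\subseteq V}\nu_u\nu_v\|x_u-x_v\|^2\ge1,\quad \sum_v\nu_vp_v\le2.
\end{equation}
The third step draws independent Gaussian vectors $G^1,\dots,G^{100}\sim N(0,X)$. It returns the best nontrivial set $S^*$ of the form $\{v:y_v>t\}$ with $y\in\{p,G^1,\dots,G^{100}\}$.

\begin{theorem}\label{main}
If the costs are given by tables, the algorithm runs in time polynomial in the input size. With probability at least $1/5$, its output satisfies
\[
\NCut_\cH(S^*)\le60\,(\ln r)^{1/4}\sqrt{\alpha_\cH}.
\]
\end{theorem}

Repeating the third step makes the failure probability exponentially small. In the notation of~\cite{LM17}, the theorem replaces the factor $(\beta^*)^3$, which can be of order $r^3$, by $O(\sqrt{\log r})$.

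\begin{example}
Let $e$ be homogeneous, so that every nontrivial cut costs $1$. Any single projection of $e$ has distortion at least $\delta(e)/4$~\cite{LM17}. However, $\cP_e$ contains every graph that consists of one unit edge. Hence $Q_e(X)\ge\max_{u,v\in e}\|x_u-x_v\|^2$, and $Q_e(1_S1_S^T)=w_e(S)$ for every $S\subseteq e$.
\end{example}

For general costs, the analysis rests on the following inequality for a single hyperedge.

\begin{theorem}\label{key}
If $G\sim N(0,X)$, then every hyperedge satisfies
\[
\E\,\hat w_e(G)\le4\,(\ln\delta(e))^{1/4}\sqrt{W_e\,Q_e(X)}.
\]
\end{theorem}

By duality, $Q_e(X)$ is the least cost of a weighted family of cuts that separates each pair $u,v$ with weight at least $\|x_u-x_v\|^2$. The proof samples a few of these cuts and builds from them a Gaussian vector whose increments dominate those of $G$. Submodularity then allows the two vectors to be compared.

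\medskip\noindent\textbf{Optimality of the guarantee.}
SSEH~\cite{RS} is the usual assumption under which Cheeger-type guarantees are shown to be optimal~\cite{RST,CLTZ}. It is stated in Appendix~\ref{app:hard}.

\begin{theorem}\label{hard}
Assume SSEH. There are absolute constants $c_1,c_2>0$ such that, for every fixed $r\ge8$ and $a\in[1/r,(\log_2r)^{-1/2}]$, it is NP-hard to distinguish between
\[
\alpha_\cH\le c_1a\qquad\text{and}\qquad\alpha_\cH\ge c_2(\ln r)^{1/4}\sqrt a
\]
for hypergraphs of rank at most $r$ given by tables.
\end{theorem}

Thus, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorem~\ref{main} is optimal up to a constant factor throughout this range of values of $\alpha_\cH$. This remains true if the running time may depend arbitrarily on $r$.

\medskip\noindent\textbf{Large hyperedges and general vertex weights.}
With value oracles, we replace $\cP_e$ by a smaller polytope over which one can optimize by submodular minimization. An integer $k\ge1$ controls the accuracy of this replacement. Let $\rho_e=1$ if $\delta(e)\le k$, let $\rho_e=\lceil\sqrt{6\delta(e)/k}\,\rceil$ otherwise, and put
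\begin{equation}\label{kappa}
\kappa=\frac1{\vol(V)}\sum_{e\in E}\rho_e\,W_e\sqrt{\ln\delta(e)}.
\end{equation}

\begin{theorem}\label{general}
Let the vertex weights $\mu$ be arbitrary and let the costs be given by value oracles, with all weights and costs being integers of at most $b$ bits. In time $2^{O(k)}\mathrm{poly}(n,|E|,b)$ one can find a set that, with probability at least $1/5$, satisfies
\[
\NCut_\cH(S^*)\le8\alpha_\cH+46\sqrt{\kappa\,\alpha_\cH}.
\]
For $\mu=d$ and $k\le r$, this is $O\big((r\ln r/k)^{1/4}\sqrt{\alpha_\cH}\big)$. In particular, $k=\lceil\log_2r\rceil$ gives $O(r^{1/4}\sqrt{\alpha_\cH})$ in polynomial time.
\end{theorem}

The power of $r$ is optimal by a construction of Svitkina and Fleischer~\cite{SF}, which yields the following bound in our setting.

\begin{proposition}\label{oracle}
Let $r\ge4$ be even, and consider a randomized algorithm that makes at most $q$ value queries. There is a hypergraph with $r$ vertices and one hyperedge on which, with probability at least $3/4$, its output has normalized cut at least $\frac13\big(r/\ln(8q+8)\big)^{1/4}\sqrt{\alpha_\cH}>0$.
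\end{proposition}

\begin{remark}
For polynomial-time oracle algorithms, a gap of $(\log r)^{1/4}$ remains between the two bounds. Our improvement also concerns growth in $r$: we have not optimized constants, and for $r\le7$ the bounds of~\cite{LM17} are numerically smaller.
\end{remark}

\section{Related Work and Discussion}\label{sec:related}

The closest earlier guarantee is that of Li and Milenkovic~\cite{LM18}. They approximate an eigenvalue of a nonlinear Laplacian within a factor $O(r)$ and obtain a cut of value $O(\sqrt{\tau r\alpha_\cH})$, where $\tau=\max_v\mu_v^{-1}\sum_{e\ni v}\vartheta_e$. For $\mu=d$ one has $\tau\ge1$, and $\tau=\lfloor r/2\rfloor$ already for the costs $\min\{|S|,r-|S|\}$. Yoshida~\cite{Yos} independently studied this type of eigenvalue. His approximation either has an additive error or loses the logarithm of the number of vertices of the base polytopes, which can be of order $r\log r$.

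More is known for special costs. For homogeneous hypergraphs, Cheeger-type bounds appear in~\cite{CLTZ,LoM,LTW,KB}. For polymatroidal costs, Chen, Orecchia and Tani~\cite{COT} give an $O(\sqrt{\log n})$-approximation. These results do not cover all symmetric submodular costs. For a general submodular function, Svitkina and Fleischer~\cite{SF} approximate the sparsest cut within $O(\sqrt{n/\log n})$. Our bounds do not depend on $n$.

Several ingredients of the algorithm come from earlier work. Maximizing a Laplacian energy over a family of graphs is the idea of reweighted eigenvalues~\cite{LTW}, and graphs dominated by a cut function serve as certificates in~\cite{COT}. The separate treatment of embeddings whose norms are very uneven is in the spirit of~\cite{ARV}. Lemma~\ref{compare} is a form of the Sudakov--Fernique inequality, proved by the classical interpolation argument~\cite{Kah,Mul}. Adamczyk, Ueltzen and Vondr\'ak~\cite{AUV} recently used a related comparison for submodular maximization. The principle that a few cuts separating all pairs control every value of a symmetric submodular function goes back to Razborov~\cite{Raz}. The oracle variant combines the signed demands of~\cite{SF}, the fourth moment method~\cite{Ber}, and an enumeration over blocks of coordinates similar to that in~\cite{BGKKLS}.

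The hardness proof uses the connectivity function of a Reed--Muller matroid. Chekuri, Ueltzen and Vondr\'ak~\cite[Theorem~2.12]{CUV} showed that this function can be smaller than its maximum by a factor of order $\sqrt{\log r}$ on a whole pairwise independent family. We insert it into a version of the reduction of Raghavendra, Steurer and Tulsiani~\cite{RST}, and we use pairwise independence as Austrin and Mossel do~\cite{AM}. To our knowledge, Theorems~\ref{main}--\ref{general} are new.

\section{Applications}

\textbf{Motifs of mixed sizes.}
Let $\mu=d$, let the costs be given by tables, and put $D_e=\sum_{v\in e}w_e(\{v\})$. Since $\vol(V)=\sum_eD_e$, the bound~\eqref{width} with $k=r$ gives
\[
\kappa\le\frac{\sum_eD_e\sqrt{\ln\delta(e)}}{\sum_eD_e}.
\]
The loss therefore depends on an average over the hyperedges. Suppose, for example, that motifs of bounded size carry all but an $O(1/\sqrt{\log r})$ fraction of the volume. Then the guarantee is $O(\sqrt{\alpha_\cH})$, as it is for graphs.

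\medskip\noindent\textbf{Degrees defined by maximum costs.}
The degrees used in~\cite{LM18} are $\mu_v=\sum_{e\ni v}\vartheta_e$, and for them the bound of that paper is $O(\sqrt{r\alpha_\cH})$. These weights can be much larger than $d_v$, so the lower bounds of Section~\ref{sec:alg} do not apply. Here Theorem~\ref{general} gives a factor that \emph{tends to zero} as the hyperedges grow. With $r_0=\min_e\delta(e)$, it yields in polynomial time
\[
O\Big(\Big(\frac{\log r_0}{r_0}\Big)^{1/2}\sqrt{\alpha_\cH}\Big)\ \text{ for tables},\qquad
O\Big(\Big(\frac{\log r_0}{r_0}\Big)^{1/4}\sqrt{\alpha_\cH}\Big)\ \text{ for oracles}.
\]
Indeed, $\vol(V)=\sum_e\delta(e)\vartheta_e$, so~\eqref{width} gives $\kappa\le\sqrt8\max_e\rho_e\ln\delta(e)/\delta(e)$. We take $k=r$ and $k=\lceil\log_2r\rceil$, respectively. It remains to absorb the term $8\alpha_\cH$. Every cut costs at most $\vol(V)/r_0$. Since all $\nu_v\le1/2$, some set has $\nu(S)\in[1/3,2/3]$. Hence $\alpha_\cH\le9/(2r_0)$, and so $\alpha_\cH=O(\sqrt{\alpha_\cH/r_0})$. The bound for tables extends to all symmetric submodular costs the rate known for uniform homogeneous hypergraphs~\cite{LoM,CLTZ}.

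\appendix

\section{Gaussian Comparison for Lov\'asz Extensions}

\begin{lemma}\label{compare}
Let $G,G'$ be centered Gaussian vectors in $\R^e$ with $\E(G_u-G_v)^2\le\E(G'_u-G'_v)^2$ for all $u,v\in e$. Then $\E\,\hat w_e(G)\le\E\,\hat w_e(G')$.
\end{lemma}

\begin{proof}
Applying submodularity to level sets gives
\[
\hat w_e(y\vee y')+\hat w_e(y\wedge y')\le\hat w_e(y)+\hat w_e(y'),
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Let $\phi$ be the convolution of $\hat w_e$ with a smooth, compactly supported probability density. Since $\hat w_e$ is Lipschitz, $\phi$ has bounded first and second derivatives. It inherits the displayed inequality, so $\partial_u\partial_v\phi\le0$ for $u\ne v$. It is invariant under adding constants, so $\sum_v\partial_u\partial_v\phi=0$ for every $u$.

Take $G$ and $G'$ independent, with covariances $K$ and $K'$, and let $G(t)=\sqrt{1-t}\,G+\sqrt t\,G'$. For $0<t<1$, Gaussian integration by parts and the vanishing row sums give
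\begin{align*}
\frac d{dt}\E\,\phi(G(t))
&=\frac12\sum_{u,v}(K'_{uv}-K_{uv})\,\E\,\partial_u\partial_v\phi(G(t))\\
&=-\frac12\sum_{\{u,v\}}\big[\E(G'_u-G'_v)^2-\E(G_u-G_v)^2\big]\,\E\,\partial_u\partial_v\phi(G(t))\ \ge\ 0.
\end{align*}
Thus $\E\,\phi(G)\le\E\,\phi(G')$. As the support of the density shrinks to the origin, $\phi$ converges uniformly to $\hat w_e$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{app:main}

We allow arbitrary vertex weights until the last paragraph. Let $S$ be an optimal set with $\nu(S)\le1/2$, and put $X=1_S1_S^T/(\nu(S)\nu(\bar S))$. The first constraint of~\eqref{sdp} holds with equality, and $\sum_v\nu_vp_v=1/\nu(\bar S)\le2$. Both $Q_e(X)$ and $\hat w_e(p)$ are at most $w_e(S\cap e)/(\nu(S)\nu(\bar S))$. Hence the optimum of~\eqref{sdp} is at most $\alpha_\cH$. Appendix~\ref{app:time} shows how to compute a feasible point of value at most $2\alpha_\cH$.

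\begin{lemma}\label{round}
Let $X$ be feasible for~\eqref{sdp}. Suppose that $\hat w(p)$ and $\sum_eQ_e(X)/\rho_e$ are both at most $\lambda\vol(V)$. Then, with probability at least $1/5$, the third step returns a set with $\NCut_\cH(S^*)\le4\lambda+32\sqrt{\kappa\lambda}$.
\end{lemma}

\begin{proof}
For $y\in\R^V$ with level sets $S_t=\{v:y_v>t\}$, define
\[
\sigma(y)=\sum_{\{u,v\}}\nu_u\nu_v|y_u-y_v|=\int_\R\nu(S_t)\nu(\bar S_t)\,dt.
\]
Integrating~\eqref{ncut} over $t$ shows that $\NCut_\cH(S^*)\,\sigma(y)\le\hat w(y)/\vol(V)$ for each vector $y$ used in the third step. Consequently $\NCut_\cH(S^*)\,D\le N$, where
\[
D=2\sigma(p)+\frac4{100}\sum_{j=1}^{100}\sigma(G^j),\qquad
N=\frac1{\vol(V)}\Big(2\hat w(p)+\frac4{100}\sum_{j=1}^{100}\hat w(G^j)\Big).
\]
Theorem~\ref{key} and the Cauchy--Schwarz inequality give
\[
\E\,\hat w(G^j)\le4\sum_e\big(\rho_eW_e\sqrt{\ln\delta(e)}\big)^{1/2}\big(Q_e(X)/\rho_e\big)^{1/2}\le4\vol(V)\sqrt{\kappa\lambda}.
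\]
Thus $\E N\le2\lambda+16\sqrt{\kappa\lambda}$.

We next show that $\E D\ge1$. For every pair of vertices,
\begin{equation}\label{pair}
\|x_u-x_v\|^2\le3\|x_u-x_v\|+2(p_u-2)_++2(p_v-2)_+.
\end{equation}
This is clear if $\|x_u-x_v\|\le3$. Otherwise it follows from $\|x_u-x_v\|^2\le2p_u+2p_v$. Since $\sum_u\nu_up_u\le2$, Jensen's inequality gives
\[
\sum_v\nu_v(p_v-2)_+\le\sum_{u,v}\nu_u\nu_v(p_v-p_u)_+=\sigma(p).
\]
Let $\Lambda=\sum_{\{u,v\}}\nu_u\nu_v\|x_u-x_v\|$. Summing~\eqref{pair} with weights $\nu_u\nu_v$ yields $1\le3\Lambda+2\sigma(p)$. As $\E\,\sigma(G^j)=\sqrt{2/\pi}\,\Lambda\ge3\Lambda/4$, we obtain $\E D\ge1$.

Minkowski's inequality gives $\E\,\sigma(G^j)^2\le\Lambda^2$, so $\Var D\le\frac1{100}(\frac\pi2-1)(\E D)^2$. By Chebyshev's inequality, $D<\frac34\E D$ has probability less than $1/10$. By Markov's inequality, $N>\frac32\E N$ has probability at most $2/3$. With probability at least $1/5$ neither event occurs, and then $N/D\le2\,\E N$.
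\end{proof}

Now let $\mu=d$ and $\rho_e=1$ for all $e$. By~\eqref{width}, $\kappa\le\sqrt{\ln r}$. The lemma with $\lambda=2\alpha_\cH$ gives the bound $8\alpha_\cH+46(\ln r)^{1/4}\sqrt{\alpha_\cH}$. Since $\alpha_\cH\le2$ and $r\ge2$, the first term is at most $14(\ln r)^{1/4}\sqrt{\alpha_\cH}$. \qed

\section{Proof of Theorem~\ref{key}}

Write $\delta=\delta(e)$, $Q=Q_e(X)$ and $D_{uv}=\|x_u-x_v\|^2=\E(G_u-G_v)^2$. The polytope $\cP_e$ is nonempty and bounded. Linear programming duality therefore gives numbers $y_S\ge0$, for $S\subseteq e$, with
\[
\sum_Sy_Sw_e(S)=Q,\qquad\sum_{S:\,|S\cap\{u,v\}|=1}y_S\ge D_{uv}\quad\text{for all distinct }u,v\in e.
\]
Fix $t>0$. Form a random list $S_1,\dots,S_m$ in which each $S$ occurs a Poisson number of times with mean $ty_S$, independently. Let $N_{uv}$ count the entries that separate $u$ from $v$. This variable is Poisson with mean at least $tD_{uv}$, so $\E\exp(-N_{uv})\le\exp(-tD_{uv}/2)$. Markov's inequality gives
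\[
\Pr\big[N_{uv}<tD_{uv}/2-2\ln\delta\big]\le\delta^{-2},\qquad
\Pr\Big[\sum_iw_e(S_i)>2tQ\Big]\le\frac12.
\]
There are fewer than $\delta^2/2$ pairs. We may therefore fix a list for which none of these events occurs.

Let $g_1,\dots,g_m$ and $(Z_v)_{v\in e}$ be independent standard Gaussians, and put
\[
G'=\sqrt{2/t}\,\Big(\sum_{i=1}^mg_i1_{S_i}+\sqrt{\ln\delta}\;Z\Big).
\]
For $u\ne v$ we have $\E(G'_u-G'_v)^2=\frac2t(N_{uv}+2\ln\delta)\ge D_{uv}$. Lemma~\ref{compare} and the triangle inequality for the seminorm $\hat w_e$ give
\[
\E\,\hat w_e(G)\le\E\,\hat w_e(G')\le\sqrt{2/t}\,\big(2tQ+W_e\sqrt{\ln\delta}\big).
\]
The choice $t=W_e\sqrt{\ln\delta}/(2Q)$ proves the theorem. If $Q=0$ or $W_e=0$, let $t\to\infty$ or $t\to0$ instead. \qed

\section{Proof of Theorem~\ref{hard}}\label{app:hard}

\subsection{The hypothesis and a noise stability bound}

Consider a regular graph on a vertex set $U$, with symmetric random walk matrix $T$. Densities, inner products and norms on $U$ refer to the uniform probability measure. SSEH~\cite{RS} asserts that for every $\eta>0$ there is a $\gamma>0$ for which the following cases are NP-hard to distinguish.
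\begin{itemize}
\item[] \textsc{Yes}: some $U_0\subseteq U$ of density $\gamma$ has $\langle1_{U_0},T1_{U_0}\rangle\ge(1-\eta)\gamma$.
\item[] \textsc{No}: every $B\subseteq U$ of density $\gamma$ has $\langle1_B,T1_B\rangle\le\eta\gamma$.
\end{itemize}
We may assume that $\gamma|U|$ is an integer and is at least $2$. A random set of density $\gamma$ then has $\E\langle1_B,T1_B\rangle\ge\gamma^2/2$. So \textsc{No} instances exist only if $\gamma\le2\eta$, which we also assume.

For $g:\{0,1\}^R\to[0,1]$, let $D_ig(z)=g(z^{i\to1})-g(z^{i\to0})$. Let $\Stab_\varrho(g)=\E\,g(z)g(z')$, where $z$ is uniform and $z'$ resamples each bit of $z$ independently with probability $1-\varrho$. Let $\Gamma_\varrho(t)$ be the probability that two standard Gaussians with correlation $\varrho$ both lie below their $t$-quantile. We use the Majority Is Stablest theorem~\cite[Theorem~4.4]{MOO}: for $0\le\varrho<1$ and $\zeta>0$ there is a $\theta>0$ such that, for all $R$ and $g$,
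\begin{equation}\label{mis}
\max_i\E(D_ig)^2\le\theta\quad\Longrightarrow\quad\Stab_\varrho(g)\le\Gamma_\varrho(\E g)+\zeta.
\end{equation}
We also need the standard estimate
\begin{equation}\label{rot}
t-\Gamma_{1-\epsilon}(t)\ge\tfrac13\sqrt\epsilon\;t(1-t)\qquad(0<\epsilon\le1).
\end{equation}
It follows from the rotation argument of~\cite{KO}. The function $H(\varphi)=t-\Gamma_{\cos\varphi}(t)$ is nondecreasing on $[0,\pi/2]$. It is the probability that a Gaussian projection lies below the quantile in one direction and above it in a direction at angle $\varphi$, so it is also subadditive. Take $\varphi=\arccos(1-\epsilon)\ge\sqrt{2\epsilon}$ and $m=\lceil\pi/(2\varphi)\rceil\le3/\sqrt\epsilon$. Then $t(1-t)=H(\pi/2)\le mH(\pi/(2m))\le mH(\varphi)$.

\subsection{The cost function}

Let $s\ge1$ be the largest integer with $\ell=2^{2s+1}\le r$. Then $\ell>r/4$ and $s\le\log_2r\le5s$. Let $I=\mathbb F_2^{2s+1}$. For $J\subseteq I$, let $\rk(J)$ be the dimension of the space of restrictions to $J$ of $\mathbb F_2$-polynomials of degree at most $s$. This is a matroid rank function, and it is invariant under affine bijections of $I$. As in~\cite{CUV}, we use
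\[
f(J)=\rk(J)+\rk(I\setminus J)-\rk(I),
\]
which is nonnegative, symmetric and submodular, with $f(\emptyset)=0$ and $f\le\ell$.

\begin{lemma}\label{rm}
(i) Every singleton has cost $1$. (ii) Every affine hyperplane has cost at most $\ell/(2\sqrt s)$. (iii) If $J$ contains each point independently with probability $q$, then $\E f(J)\ge\ell q(1-q)$.
\end{lemma}

\begin{proof}
There are $\ell/2$ multilinear monomials of degree at most $s$. Their evaluation matrix on the Hamming ball $B$ of radius $s$ about $0$ is unitriangular, and $I\setminus B$ is a translate of $B$. Hence $\rk(B)=\rk(I\setminus B)=\rk(I)=\ell/2$, and $f(B)=\ell/2$. The complement of a point contains $B$ or $I\setminus B$, which gives (i).

A hyperplane and its complement both have rank $\sum_{i\le s}\binom{2s}i=\ell/4+\frac12\binom{2s}s$. Its cost is therefore $\binom{2s}s\le4^s/\sqrt s$, which gives (ii).

For (iii), the sampling inequality for submodular functions~\cite[Lemma~2.3]{FMV}, applied to $B$ and $I\setminus B$, states that
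\[
\E f(J)\ge(1-q)^2f(\emptyset)+q(1-q)\big(f(B)+f(I\setminus B)\big)+q^2f(I).\qedhere
\]
\end{proof}

\subsection{The reduction}

Fix a rational $\epsilon\in[a\sqrt s/2,\,a\sqrt s]$, and note that $\epsilon\le1$. We choose $\eta\le1/(2\ell^2)$ below, depending only on $\ell$ and $\epsilon$. Put $R=\lceil1/\gamma\rceil$, so that $R\ge1/(2\eta)\ge\ell^2$ and $1\le R\gamma\le4/3$.

Let $\Omega=U\cup\{\bot\}$. Let $\omega$ be the distribution that gives $\bot$ mass $1/2$ and is otherwise uniform on $U$. The vertex set $V$ consists of the multisets of $R$ elements of $\Omega$. Let $P$ be the law of the multiset formed by $R$ independent samples from $\omega$. The number of occurrences of $\bot$ is binomial, so $P(v)\le R^{-1/2}\le1/\ell$ for every $v$.

We define two random maps $\xi:I\to V$, each paired with a function $f_*$ on $2^I$.

\medskip\noindent\emph{Type 1.} The vertices $\xi(j)$ are independent samples from $P$. The function $f_*$ equals $1$ on all nonempty proper subsets of $I$, and $0$ on $\emptyset$ and $I$.

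\medskip\noindent\emph{Type 2.} Here $f_*=f$, and all of the following random choices are independent.
\begin{enumerate}
\item Choose $A_1,\dots,A_R$ uniformly from $U$.
\item For each $i\le R$ choose $z_i:I\to\{0,1\}$. With probability $\epsilon$ it is a uniform affine function over $\mathbb F_2$, and otherwise it is a uniform constant.
\item For each $i\le R$ and $j\in I$, let $Y_i(j)=\bot$ if $z_i(j)=0$. Otherwise let $Y_i(j)$ be a random neighbor of $A_i$.
\item Replace each $Y_i(j)$ by a fresh sample from $\omega$ with probability $1/\ell$, and call the result $\tilde Y_i(j)$. Let $\xi(j)$ be the multiset $\{\tilde Y_1(j),\dots,\tilde Y_R(j)\}$.
\end{enumerate}
In both types, each $\xi(j)$ has law $P$. For each type and each possible map $\xi$, create the hyperedge $\xi(I)$ with cost
\[
S\mapsto\ell^{-1}\Pr[\xi]\,f_*(\xi^{-1}(S)).
\]
This cost is symmetric and submodular. We add the costs of hyperedges with the same vertex set and discard one-vertex hyperedges, whose cost is zero. Since $R$ and $\ell$ are constants, the construction takes polynomial time.

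Each type contributes $\ell^{-1}\E f_*(\xi^{-1}(S))$ to $\vol(\partial S)$. This is at most $P(S)$, because $f_*(J)\le|J|$. Considering the event $|\xi^{-1}(S)|=1$ in type~1, we also get
\begin{equation}\label{small}
\vol(\partial S)\ge P(S)(1-P(S))^{\ell-1}\ge P(S)/3\qquad\text{if }P(S)\le1/\ell.
\end{equation}
Applying both bounds to $d_v=\vol(\partial\{v\})$ shows that, for every $S$,
\begin{equation}\label{volumes}
P(S)/3\le\vol(S)\le2P(S).
\end{equation}

\subsection{Completeness}

In the \textsc{Yes} case, let $S$ consist of the multisets that meet $U_0$. Then $P(S)=1-(1-\gamma/2)^R\in[1/3,2/3]$. Type~1 contributes at most $1/\ell$ to $\vol(\partial S)$.

For type~2, let $J_0=\bigcup_{i:A_i\in U_0}z_i^{-1}(1)$. Each set $z_i^{-1}(1)$ is a hyperplane with probability at most $\epsilon$, and otherwise it has cost zero. Subadditivity and Lemma~\ref{rm}(ii) give
\[
\E f(J_0)\le R\gamma\epsilon\ell/(2\sqrt s)\le\epsilon\ell/\sqrt s.
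\]
For fixed $i$ and $j$, the events $\{A_i\in U_0,\ z_i(j)=1\}$ and $\{Y_i(j)\in U_0\}$ differ with probability at most $\eta\gamma$. The latter event and $\{\tilde Y_i(j)\in U_0\}$ differ with probability at most $\gamma/\ell$. Hence
\[
\E|J_0\triangle\xi^{-1}(S)|\le\ell R\gamma(\eta+1/\ell)\le3.
\]
Changing one point changes $f$ by at most $1$. Therefore $\vol(\partial S)\le\epsilon/\sqrt s+4/\ell\le17a$, and~\eqref{volumes} gives $\alpha_\cH\le18\cdot17\,a$.

\subsection{Soundness}

In the \textsc{No} case, we show that every set with $p=P(S)\le1/2$ satisfies
\begin{equation}\label{goal}
\vol(\partial S)\ge p\sqrt\epsilon/24.
\end{equation}
By~\eqref{volumes}, this gives $\alpha_\cH\ge\sqrt\epsilon/48=\Omega((\ln r)^{1/4}\sqrt a)$, as required. In view of~\eqref{small}, we may assume that $p\ge1/\ell$.

Regard the indicator of $S$ as a permutation-invariant function $F:\Omega^R\to\{0,1\}$. For $y\in\Omega^R$, let $\tilde F(y)=\E F(\tilde y)$, where $\tilde y$ is obtained from $y$ by the resampling in step~4. For $A\in U^R$ and $z\in\{0,1\}^R$, let $g_A(z)=\E\tilde F(Y)$, where $Y$ is generated from $A$ and $z$ as in step~3.

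\begin{lemma}\label{deriv}
For independent uniform $A$ and $z$,
\[
\Delta:=\E\sum_{i=1}^R|D_ig_A(z)|^3\le R\exp(-R/8)+O(\ell^2\eta^{1/5}).
\]
Thus $\Delta\to0$ as $\eta\to0$, uniformly in $S$ and in the \textsc{No} instance.
\end{lemma}

\begin{proof}
For $y\in\Omega^{R-1}$, define $h_y:U\to[-1,1]$ by $h_y(u)=\tilde F(y,u)-\tilde F(y,\bot)$. By permutation invariance, $D_ig_A(z)=\E[(Th_{Y_{-i}})(A_i)\mid A,z]$. The vector $Y_{-i}$ has law $\omega^{R-1}$ and is independent of $A_i$. Jensen's inequality gives
\begin{equation}\label{jensen}
\Delta\le R\;\E_{y\sim\omega^{R-1}}\|Th_y\|_3^3.
\end{equation}

We first bound $\|h_y\|_2$. Let $m$ be the number of occurrences of $\bot$ in $(y,\bot)$. Let $\tilde Y$ be the resampled version of $(y,\bot)$, and put $\phi_i(x)=\E[F(\tilde Y)\mid\tilde Y_i=x]$. The coordinates of $\tilde Y$ are independent, so Bessel's inequality gives
\[
\sum_i\Var\phi_i(\tilde Y_i)\le\Var F(\tilde Y)\le1/4.
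\]
We have $h_y(u)=(1-1/\ell)(\phi_R(u)-\phi_R(\bot))$. Moreover, $\tilde Y_R$ equals $\bot$ with probability at least $1/2$, and it equals each $u\in U$ with probability $1/(2\ell|U|)$. Writing the variance as a sum over pairs of values, we find $\Var\phi_R(\tilde Y_R)\ge\|h_y\|_2^2/(4\ell)$. By permutation invariance, the same holds at all $m$ positions that contain $\bot$. Hence $\|h_y\|_2^2\le\ell/m$. By Hoeffding's inequality, $m\ge R/4$ except with probability at most $\exp(-R/8)$ over $y$, and then $\|h_y\|_2^2\le4\ell\gamma$.

Fix such a $y$. Put $\psi=T|h_y|$ and $\beta=\eta^{1/5}$, so that $0\le\psi\le1$ and $\|\psi\|_2^2\le4\ell\gamma$. The sets $B=\{|h_y|>\beta\}$ and $B'=\{\psi>2\beta\}$ have density at most $M\gamma$, where $M=4\ell/\beta^2$. Since $\psi\le\beta+T1_B$, we have $\psi\le2\,T1_B$ on $B'$. Therefore
\[
\|Th_y\|_3^3\le\|\psi\|_3^3\le2\beta\|\psi\|_2^2+2\langle1_{B'},T1_B\rangle.
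\]
Split each of $B$ and $B'$ into at most $\lceil3M\rceil$ pieces of size at most $\lfloor\gamma|U|/2\rfloor$. Any two pieces lie in a common set of density $\gamma$. The \textsc{No} condition gives $\langle1_{B'},T1_B\rangle\le\lceil3M\rceil^2\eta\gamma$, and so $\|Th_y\|_3^3=O(\ell^2\eta^{1/5}\gamma)$. For the exceptional $y$ we use $\|Th_y\|_3\le1$. Substituting into~\eqref{jensen} proves the lemma.
\end{proof}

\noindent\textbf{Replacing affine functions by random functions.}
Let $\Phi:[0,1]^I\to[0,\ell]$ be the multilinear extension of $f$, and write $z(j)=(z_i(j))_{i\le R}$. Given $A$ and all $z_i$, the events $\xi(j)\in S$ are independent, with probabilities $g_A(z(j))$. Thus type~2 contributes
\begin{equation}\label{contribution}
\ell^{-1}\,\E\,\Phi\big((g_A(z(j)))_{j\in I}\big).
\end{equation}
Let $z'_1,\dots,z'_R$ be generated as in step~2, but with a uniform function $I\to\{0,1\}$ in place of the uniform affine function. At any two points of $I$, the functions $z_i$ and $z'_i$ have the same joint law.

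Replace the $z_i$ by the $z'_i$ one at a time. At stage $i$, condition on $A$ and on all the other functions. The $j$th argument of $\Phi$ is $q_j+z_i(j)b_j$, where $q_j\in[0,1]$ and $b_j=D_ig_A(z(j))$ do not depend on $z_i$. By multilinearity,
\[
\Phi\big((q_j+z_i(j)b_j)_j\big)=\sum_{J\subseteq I}\partial_J\Phi\big((q_j)_j\big)\prod_{j\in J}z_i(j)b_j,\qquad|\partial_J\Phi|\le2^{|J|}\ell.
\]
The replacement preserves the expectation of every term with $|J|\le2$. Since $|b_j|\le1$, the remaining terms change in expectation by at most $3^\ell\ell\sum_j|b_j|^3$ in total. At every stage, each $z(j)$ is uniform and independent of $A$. All the replacements together therefore change~\eqref{contribution} by at most $3^\ell\ell\Delta$.

Now condition on $A$, on the set of indices $i$ for which the constant option was chosen for $z'_i$, and on those constants. The vectors $z'(j)$ become independent and identically distributed. Let $q$ be the conditional mean of $g_A(z'(j))$. The conditional expectation of $\Phi$ is $\Phi(q,\dots,q)$, which is at least $\ell q(1-q)$ by Lemma~\ref{rm}(iii). Put $t_A=\E_zg_A(z)$. Then $\E[q\mid A]=t_A$ and $\E[q^2\mid A]=\Stab_{1-\epsilon}(g_A)$, so
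\[
\vol(\partial S)\ge\E_A\big[t_A-\Stab_{1-\epsilon}(g_A)\big]-3^\ell\ell\Delta.
\]
Take $\zeta=\sqrt\epsilon/(48\ell)$, and let $\theta$ be given by~\eqref{mis} for $\varrho=1-\epsilon$. By Jensen's and Markov's inequalities, $g_A$ fails the hypothesis of~\eqref{mis} with probability at most $\theta^{-3/2}\Delta$. The bracket above is always nonnegative. Using~\eqref{rot}, we obtain
\begin{equation}\label{almost}
\vol(\partial S)\ge\tfrac13\sqrt\epsilon\;\E\,t_A(1-t_A)-\zeta-(\theta^{-3/2}+3^\ell\ell)\Delta.
\end{equation}

\medskip\noindent\textbf{The variance of $t_A$.}
Define $K:L_2(\omega)\to L_2(U)$ by $K\phi(u)=\E[\phi(\tilde Y_i(j))\mid A_i=u]$. Then $t_A=(K^{\otimes R}F)(A)$, and $K$ preserves constants and means. If $\phi$ has mean zero and $\phi_U$ is its restriction to $U$, then $\phi(\bot)=-\E\phi_U$. Hence
\[
K\phi=\tfrac12(1-1/\ell)\,T(\phi_U-\E\phi_U),\qquad\|K\phi\|_2^2\le\tfrac14\|\phi_U\|_2^2\le\tfrac12\E_\omega\phi^2.
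\]
Split each tensor factor orthogonally into constants and mean-zero functions. The operator $K^{\otimes R}$ respects this decomposition, and it multiplies the squared norm of every nonconstant component by at most $1/2$. Thus $\Var t_A\le p(1-p)/2$, and
\[
\E\,t_A(1-t_A)=p(1-p)-\Var t_A\ge p/4.
\]
By Lemma~\ref{deriv}, we can choose $\eta$ so that the last term of~\eqref{almost} is at most $\zeta$ in absolute value. Then $\vol(\partial S)\ge p\sqrt\epsilon/12-\sqrt\epsilon/(24\ell)$. Since $p\ge1/\ell$, this proves~\eqref{goal} and the theorem. \qed

\section{Proof of Theorem~\ref{general}}

We construct polytopes $\cP_e^k$ such that
\begin{equation}\label{sandwich}
\rho_e^{-1}\cP_e\subseteq\cP_e^k\subseteq\cP_e.
\end{equation}
If $\delta(e)\le k$, take $\cP_e^k=\cP_e$. Otherwise split $e$ into $k$ blocks, each of size at most $2\delta(e)/k$. Let $\mathcal N_0$ be a list of vectors in $\{\pm1\}^e$ whose uniform distribution has unbiased, $4$-wise independent coordinates. Such a list can be constructed in time polynomial in $\delta(e)$~\cite{ABI}. Let $\mathcal N$ consist of the at most $2^k|\mathcal N_0|$ vectors obtained by changing the signs of whole blocks.

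Let $y\in\R^e$, and let $y^{(j)}$ be its part supported on block $j$. For $\chi$ uniform in $\mathcal N_0$, the variable $\langle\chi,y^{(j)}\rangle$ has second moment $\|y^{(j)}\|_2^2$ and fourth moment at most $3\|y^{(j)}\|_2^4$. By H\"older's inequality, its first absolute moment is at least $\|y^{(j)}\|_2/\sqrt3$. Hence
\[
\|y\|_1\ge\max_{\chi\in\mathcal N}\langle\chi,y\rangle\ge\sum_j\E_{\chi\in\mathcal N_0}|\langle\chi,y^{(j)}\rangle|\ge\frac1{\sqrt3}\sum_j\|y^{(j)}\|_2\ge\frac{\|y\|_1}{\rho_e}.
\]
Let $L_c$ be the Laplacian of the graph with weights $c$, and define
\[
\cP_e^k=\Big\{c\ge0:\ \frac{\rho_e}2\langle\chi,L_c1_S\rangle\le w_e(S)\text{ for all }\chi\in\mathcal N\text{ and }S\subseteq e\Big\}.
\]
Since $\|L_c1_S\|_1=2c(\partial S)$, the preceding inequalities with $y=L_c1_S$ prove~\eqref{sandwich}.

Let $Q_e^k$ be the energy defined by $\cP_e^k$, and use it in~\eqref{sdp} in place of $Q_e$. By~\eqref{sandwich}, $Q_e/\rho_e\le Q_e^k\le Q_e$. The upper bound shows that the optimum is still at most $\alpha_\cH$. The lower bound shows that a solution of value at most $\lambda=2\alpha_\cH$ satisfies the hypotheses of Lemma~\ref{round}. That lemma gives $8\alpha_\cH+46\sqrt{\kappa\alpha_\cH}$. For $\mu=d$ and $k\le r$, we have $\alpha_\cH\le2$, and~\eqref{width} gives $\kappa\le4\sqrt{r\ln r/k}$. The running time is bounded in Appendix~\ref{app:time}. \qed

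\section{Proof of Proposition~\ref{oracle}}

We follow the argument of~\cite{SF}. Let $|V|=r$ and $t=\lceil\sqrt{r\ln(8q+8)}\,\rceil$. For a set $B$ of size $r/2$, define
\[
f_0(S)=\min\{|S|,r-|S|\},\qquad f_B(S)=\min\{f_0(S),\ t+|S\triangle B|,\ t+|S\triangle\bar B|\}.
\]
Join $B$ to one auxiliary vertex and $\bar B$ to another by unit edges, and join the two auxiliary vertices by an edge of weight $t$. Then $f_B$ is the cut function of this graph, minimized over the placement of the auxiliary vertices. It is therefore symmetric and submodular. In the hypergraph with the single cost $f_B$, all degrees equal $1$, and
\[
0<\alpha_\cH\le4t/r\le8\sqrt{\ln(8q+8)/r}.
\]

Choose $B$ uniformly. If $|S|\le r/2$ and $f_B(S)\ne f_0(S)$, then $|S\cap B|$ deviates from $|S|/2$ by more than $t/2$. By Hoeffding's inequality for sampling without replacement, this has probability at most $2\exp(-t^2/r)\le1/(4q+4)$. By symmetry, the same bound holds for all $S$.

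Fix the random bits of the algorithm and run it on $f_0$. With probability at least $3/4$ over $B$, the functions $f_B$ and $f_0$ agree on all its queries and on its output. On $f_B$ it then returns the same set, whose normalized cut is at least $1$. Averaging over the random bits gives a fixed $B$ for which this happens with probability at least $3/4$. The bound on $\alpha_\cH$ completes the proof. \qed

\section{Complexity Analysis}\label{app:time}

Assume that costs and vertex weights are integers of at most $b$ bits; for rational tables, clear denominators first. We use the ellipsoid method as developed in~\cite{GLS}. It gives polynomial-time submodular minimization, linear optimization over a rational polytope with a separation oracle, and approximate convex minimization over a convex body with known inner and outer balls.

If $\alpha_\cH=0$, then $n-1$ submodular minimizations find a nontrivial cut of cost zero, and we return it. Otherwise $\alpha_\cH\ge4/\vol(V)$. It then suffices to solve~\eqref{sdp} with additive error $1/\vol(V)$.

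For $\delta(e)\le k$, the energy $Q_e(X)$ is the value of a linear program with $2^{\delta(e)}$ cut constraints. For $\delta(e)>k$, separation over $\cP_e^k$ amounts to minimizing the submodular function
\[
S\mapsto w_e(S)-\frac{\rho_e}2\langle L_c\chi,1_S\rangle
\]
for each $\chi\in\mathcal N$. Thus the convex objective can be evaluated in time polynomial in the size of the tables for Theorem~\ref{main}, and in time $2^{O(k)}\mathrm{poly}(n,|E|,b)$ for Theorem~\ref{general}.

The feasible region is bounded, since $X_{vv}\le2/\nu_v$. To find an inner ball, put $\Pi=\mathrm{Id}-1_V\nu^T$ and let $X_0$ be the multiple of $\Pi\Pi^T$ with $\sum_v\nu_v(X_0)_{vv}=3/2$. The corresponding vectors have $\nu$-mean zero, so both constrained sums in~\eqref{sdp} equal $3/2$. A Frobenius ball of constant radius about $X_0+\frac14\mathrm{Id}$ is therefore feasible, and polynomially many evaluations give the required accuracy. Treating Gaussian sampling as a primitive, as usual, the third step examines at most $101n$ cuts.

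\end{document}
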